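# A Sharp Memory Threshold and the Optimality of Linear Convergence for Every Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers such as ReHLine sweep repeatedly over the data, carry a small state, and converge linearly at a rate that depends on the instance. We determine, for every convex loss $L$, how large the state must be for the rate to be independent of the instance. Write $L$ as a mixture of rectified linear units, and let $p$ be one plus the Assouad dimension of the mixing measure. For linearly constrained problems in dimension $d$, the threshold is $d^{1+p/2}$ bits. With a larger exponent, a constant number of sweeps reaches any inverse-polynomial accuracy. With a smaller exponent, every solver needs polynomially many sweeps to gain one digit, even if the data are shuffled and each example has unlimited storage of its own. We also prove that, with polynomial state, linear convergence is optimal for every loss that is not a polynomial. The algorithm rests on a new one-sweep sparsification theorem, which attains the optimal size $\widetilde O(d^{q/2})$ for general losses of growth order $q\ge2$.

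## 1 Introduction

Many solvers for empirical risk minimization (ERM) share one design. They visit the examples in turn, do a little work at each visit, and carry a small state to the next visit. Dual coordinate descent for support vector machines [13] is a familiar case. Dai and Qiu [1] extended it to all convex piecewise linear-quadratic (PLQ) losses with linear constraints. Their solver, ReHLine, splits each loss into rectified linear units (ReLUs) and rectified Huber units (ReHUs), spends $O(nd)$ operations per sweep, and converges linearly. They identify the PLQ assumption and the ridge penalty as the restrictions to be lifted next.

We lift both and study

$$\min_{\beta\in\mathbb R^d}F(\beta)=f(\beta)+h(\beta),\qquad f(\beta)=\sum_{i=1}^nL_i(x_i^\top\beta),\qquad L_i(z)=c_iL(s_iz+t_i).\tag{1}$$

Here $L:\mathbb R\to\mathbb R$ is convex and not affine, $c_i>0$, and $s_i\ne0$. The known closed convex function $h$ holds the penalty and the constraints. The starting point is $0$, and $h(0)<\infty$.

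Cheap sweeps and linear convergence give a fast algorithm only if the rate does not deteriorate with the instance. The rate in [1] comes from an error bound [19] and depends on the data. We ask which losses admit a uniform rate, how much state it costs, and whether anything faster is possible.

**Outline.** The answers come from extending the decomposition of [1]. Every convex loss is a mixture of ReLUs, and one scaling exponent $p$ of the mixing measure governs problem (1). Section 2 defines $p$ and states the main theorem, which Table 1 summarizes. Section 3 gives the algorithm and Section 4 the lower bounds. All proofs are in Appendix A.

Table 1: Sweeps needed on instances whose parameters are polynomial in $d$. Factors polynomial in $\log(d/\varepsilon)$ are omitted from the state in the upper bounds.

| LOSS | STATE (BITS) | #SWEEPS |
|---|---|---|
| Any | $d^a$ with $a>1+p/2$ | $O(1+\log(1/\varepsilon)/\log d)$ |
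| Any | $d^a$ with $a<1+p/2$ | $d^{\Omega(1)}$ for one digit |
| Not a polynomial | any $d^a$ | $\Omega(\log(1/\varepsilon)/\log d)$ for $\varepsilon\ge2^{-\sqrt d}$ |
| Polynomial of degree $r$ | $d^r$ | $1$ |

**Contribution.**

1. We find the exact memory exponent $1+p/2$ for every convex loss, measured in bits and with no restriction on computation. At this exponent the number of sweeps jumps from constant to polynomial.
2. The lower bound holds when the data are in uniformly random order.
3. Above the threshold, our rate is optimal up to a constant factor for every non-polynomial loss, over the range of accuracies in Table 1.
4. We sparsify sums of general losses of growth order $q>2$ to $\widetilde O(d^{q/2})$ terms. The previous general bound was $\widetilde O(d^{q/2+1})$ [20].

## 2 The ReLU mixture and the memory threshold

Let $\mu=L''$ be the distributional second derivative of $L$. On any bounded interval, $L(z)$ is an affine function plus the integral of $\mathrm{ReLU}(z-s)$ against $d\mu(s)$ over that interval. A ReLU corresponds to a point mass, and a ReHU to a constant density on an interval. Write $I(z,r)=[z-r,z+r]$.

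**Definition 1** (Index of a loss). *The index $p=p(L)$ is the infimum of the $q$ for which there is a constant $C$ with*

$$\mu(I(z,\lambda r))\le C\lambda^{q-1}\mu(I(z,r))\qquad\text{for all }z\in\mathbb R,\ r>0,\ \lambda\ge1.\tag{2}$$

*If there is no such $q$, then $p=\infty$.*

Thus $p-1$ is the Assouad dimension of $\mu$, and $p<\infty$ exactly when $\mu$ is a doubling measure.

Call a locally Lipschitz function $D:\mathbb R\to[0,\infty)$ with $D(0)=0$ *$(A,q)$-regular* if

$$D(t')\le A\max(1,|t'/t|^q)\,D(t)\quad(t\neq0),\qquad |tD'(t)|\le A\,D(t)\quad\text{a.e.}\tag{3}$$

**Proposition 1.** *We always have $p\ge2$. Moreover:*

*(i) If $p<q<\infty$, then $L$ is differentiable. There is a constant $A$ such that every function $D_z(t)=L(z+t)-L(z)-L'(z)t$ is $(A,q)$-regular and satisfies $D_z(t)\le A\,D_{z+t}(-t)$.*

*(ii) If $1<q<p$ and $\lambda>1$, there are $c,s>0$ and $z$ such that $\psi(t)=c\,[L(z+st)+L(z-st)-2L(z)]$ satisfies*

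$$\psi(1)=1,\qquad\psi(t)\ge(|t|-1)_+,\qquad\psi(t)\le\lambda^{-q}\ \text{ for }|t|\le1/(2\lambda).\tag{4}$$

An instance has *range $M$* if each of the following is at most $M$:

- $n$, $d$, and every $\|x_i\|$;
- every $L_i(1)+L_i(-1)-2L_i(0)$;
- the norm of some subgradient of $f$ at $0$;
- the norm of some minimizer $\beta^*$.

Our upper bounds depend on $M$ only through $\log M$. We assume $d\ge2$ and write $F^*=F(\beta^*)$.

**Definition 2** (Sweep solver). *A solver with $S$ bits visits the examples cyclically and carries $S$ bits between visits. During a visit it may perform any computation on these bits, the current example, $L$, $h$, and free random bits. It may also read and update an unlimited, initially empty record attached to that example. It outputs a point $\widehat\beta$ at the last visit.*

The solver *reaches accuracy $\varepsilon$* if $F(\widehat\beta)-F^*\le\varepsilon$. It *gains one digit* if $F(\widehat\beta)-F^*\le(F(0)-F^*)/10$. In both cases we require probability at least $2/3$ on every instance. *Random order* means that the examples are shuffled uniformly once, before the first sweep. Algorithm 1 of [1], run in finite precision, is a sweep solver: its state is $\beta$, and its dual variables are records.

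**Theorem 1.** *Let $L$ have index $p$, and let $a>0$.*

*(a) If $a>1+p/2$, a solver with $O(d^a\log^{O(1)}(M/\varepsilon))$ bits reaches accuracy $\varepsilon\le1/2$ in $O(\log(M/\varepsilon)/\log d)$ sweeps, in any order.*

*(b) If $a<1+p/2$, there are $\gamma,C>0$ such that, for all large $d$, a solver with $d^a$ bits needs more than $d^\gamma$ sweeps to gain one digit on instances of range $d^C$. This holds even in random order.*

*(c) If $L$ is not a polynomial, there are $c,C>0$ such that, for all large $d$ and $2^{-\sqrt d}\le\varepsilon\le1/2$, a solver with $d^a$ bits needs at least $c\log(1/\varepsilon)/\log d$ sweeps to reach accuracy $\varepsilon$ on instances of range $d^C$, in worst-case order. If $L$ is a polynomial of degree $r$, one sweep and $O(d^r\log(M/\varepsilon))$ bits suffice.*

Here and below, constants depend only on $L$ and the fixed exponents. The instances in (b) have initial gap greater than $10$, so (b) also excludes accuracy $1$.

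Table 2: The index and the memory threshold of some losses.

| LOSS | MIXING MEASURE | $p$ | THRESHOLD |
|---|---|---|---|
| Squared, expectile | density bounded above and below | $2$ | $d^2$ |
| $\lvert z\rvert^r$, $r>1$ | density $\propto\lvert z\rvert^{r-2}$ | $\max(2,r)$ | $d^{\max(2,1+r/2)}$ |
| $L''=\min(1,\lvert z\rvert^s)$, $s>0$ | vanishes to order $s$ at a point | $2+s$ | $d^{2+s/2}$ |
| Hinge, check, absolute | has an atom | $\infty$ | none polynomial |
| Huber, squared hinge | vanishes on an interval | $\infty$ | none polynomial |
| Logistic, exponential | finite on a half-line | $\infty$ | none polynomial |

The third row shows that quadratic growth and a Lipschitz derivative do not determine the threshold. A PLQ loss has $p=2$ if it is differentiable with strictly convex pieces, and $p=\infty$ otherwise.

## 3 Optimization algorithm

Each sweep computes the gradient of $f$ and a small model of its Bregman divergence. We first construct the model.

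### 3.1 Sparsification in one sweep

Let $q\ge2$ and $\Phi(\Delta)=\sum_iD_i(x_i^\top\Delta)$, where each $D_i$ is $(A,q)$-regular. Convexity is not needed in this subsection. Assume that $n,d,\|x_i\|\le M$ and that $D_i(t)\le M|t|$ for $|t|\le1$.

For $\eta,\varepsilon\in(0,1/2]$ put $\ell=\log_2(M/(\eta\varepsilon))$. With a small constant $c$ and a large constant $C$, set

$$E=\lceil4\ell\rceil,\quad u_0=\frac{\varepsilon}{2^{E+2}M},\quad\theta=\frac{c\eta}{\ell^2},\quad m=\lceil Cd\ell\rceil,\quad K_0=\frac{\ell^2}{\theta^4},\quad K=\lceil m^{q/2-1}K_0\rceil.$$

The *levels* are $u=u_0,2u_0,4u_0,\dots$, up to the first one exceeding $AM^{2q+1}$. At level $u$, normalize term $i$ by

$$r_{iu}=\inf\{|t|:D_i(t)\ge u\},\qquad z_{iu}=x_i/r_{iu},$$

with $z_{iu}=0$ if $r_{iu}=\infty$.

A *frame* is a list of vectors $z_l$, with matrix $G=(\theta/M)^2I+\sum_lz_lz_l^\top$. It *covers* $z$ if $z^\top G^{-1}z\le1$. A *test* of $z$ against a frame must fail if $z^\top G^{-1}z>1$ and must pass if $z^\top G^{-1}z\le1/4$. The slack allows inexact computation.

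**Algorithm 1:** One-sweep sparsification.

> For each filter $e=0,\dots,E-1$ and each level $u$, create $K$ empty frames. Send each arriving term $i$ to filter $0$. At filter $e$:
>
> 1. For every level $u$, test $z_{iu}$ against $\lceil C\ell\rceil$ independent uniformly chosen frames of $(e,u)$.
> 2. At the first failed test, insert $z_{iu}$ into that frame, *keep* the term with weight $w_i=2^e$, and stop processing it.
> 3. If every test passes, *release* the term. With probability $1/2$ send it to filter $e+1$, if there is one. Otherwise discard it.

**Theorem 2.** *Algorithm 1 keeps $O_{A,q}(\eta^{-4}d^{q/2}\ell^{q/2+12})$ terms. With probability at least $1-\varepsilon$,*

$$\Big|\sum_{i\ \mathrm{kept}}w_iD_i(x_i^\top\Delta)-\Phi(\Delta)\Big|\le\eta\,\Phi(\Delta)+\varepsilon\qquad\text{for all }\|\Delta\|\le M.$$

The exponent $q/2$ is optimal already for $D_i(t)=|t|^q$ [5].

### 3.2 Update rule

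Let $\bar\beta$ be the current iterate, rounded toward zero to $O(\ell)$ bits per coordinate. Put

$$D_i(t)=L_i(x_i^\top\bar\beta+t)-L_i(x_i^\top\bar\beta)-L_i'(x_i^\top\bar\beta)\,t.$$

During one sweep, accumulate $g\approx\nabla f(\bar\beta)$ and run Algorithm 1 on these functions. Store each kept $D_i$ as a piecewise linear interpolant. Let $\widehat\Phi$ be the stored sum, multiplied by $1+O(\eta)$ so that it overestimates $\Phi$. The next iterate is

$$\beta^+\in\operatorname*{argmin}_{\|b\|\le M}\ g^\top(b-\bar\beta)+\widehat\Phi(b-\bar\beta)+h(b).\tag{5}$$

The loss in (5) is a sum of ReLUs, and solving (5) requires no access to the data.

### 3.3 Global convergence rate

**Theorem 3.** *Let $p<q<\infty$ and $\|\beta\|\le M$. One sweep with $O(\eta^{-5}d^{1+q/2}\ell^{O(1)})$ bits and no records produces, with probability at least $1-\varepsilon$, a point with*

$$F(\beta^+)-F^*\le\eta\,(F(\beta)-F^*)+\varepsilon.$$

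*In real arithmetic, the sweep can be implemented with $(n+\mathrm{nnz}(X))\ell^{O(1)}+\mathrm{poly}(d,\ell,1/\eta)$ operations and evaluations of $L$ and $L'$, plus one solution of (5).*

Here $\mathrm{nnz}(X)$ counts the nonzero feature entries. The user chooses the contraction factor $\eta$, and no strong convexity or condition number is involved.

## 4 Lower bounds

By a *ridge penalty* we mean $\frac12\|\beta-\beta^\circ\|^2$ plus a constant. Translating $\beta$ turns it into the penalty of [1].

**Theorem 4.** *Let $1<q<p$ and $a,\gamma>0$. In each case below there is a constant $C$ such that, for all large $d$, no solver with $d^a$ bits and at most $d^\gamma$ sweeps gains one digit in random order on all such instances of range $d^C$.*

*(i) $h$ is a ridge penalty, and $\gamma<(q-2a)/(3q+8)$.*

*(ii) $h$ is a ridge penalty with at most $d^C$ linear inequality constraints, and $\gamma<(q+2-2a)/(3q+14)$.*

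Both constructions hide a path among many decoys, using the function $\psi$ of Proposition 1. In (i), each pair of examples stores one pointer. In (ii), it stores almost $d$ pointers as a codeword, and the constraints decode the one that is needed. This supplies the extra factor $d$ that matches Theorem 3.

When $p=\infty$, part (i) applies to every $a$ and every $\gamma<1/3$. All losses in Table 2 of [1] are of this kind. The linear convergence theorem of [1] is unaffected, but for these losses its constants must depend polynomially on $d$ in the worst case.

Theorem 1(c) uses a different property of the loss. A non-polynomial function has nonzero finite differences of every order, and these let the gradient of $f$ act as a lookup table of any polynomial size.

## 5 Related work

**Dual coordinate methods.** Instance-dependent linear rates are proved in [19, 13, 25, 1]. Shalev-Shwartz and Zhang [24] discuss the weakness of such rates. Gladin and Ibodova [12] give computable bounds and an arbitrarily slow two-coordinate example. These results concern particular algorithms.

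**Sparsification and refinement.** Update (5) follows iterative sketching [23] and iterative refinement [2]. The closest work is that of Jambulapati, Lee, Liu and Sidford [14]. They sparsify losses of at most quadratic growth to $\widetilde O(d)$ terms and apply this to Bregman divergences. Their dependence on $\eta$ is better than ours. For $q>2$, the size $\widetilde O(d^{q/2})$ is classical for $|t|^q$ [5], while general losses had the bound $\widetilde O(d^{q/2+1})$ [20].

Algorithm 1 borrows repeated halving outside a bundle of spanners from [16], a determinant argument from [9], and perceptron covers from [27]. The relation between doubling measures and symmetry of Bregman divergences is known from the Monge–Ampère equation [11]. The use of this symmetry in optimization appears in [4].

**Lower bounds.** The exponents $p/2$ and $1+p/2$ occur for one-way sketches of $\ell_p$ norms [17], and quadratic memory bounds for linear prediction appear in [28]. For planar linear programs, $r$ passes require $\Omega(n^{1/2r})$ space [3], which excludes at most logarithmically many passes. Our chains of nearly orthogonal vectors resemble those of Nemirovski [21]. Lemma 1 adapts the pointer-chasing arguments of [22, 26]. Random partitions come from [8], and decoding by local linear inequalities comes from [10].

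**Random access.** Nearly linear-time algorithms are known for tall dense problems [6, 18]. They use large data structures with random access, so they are not sweep solvers with a small state.

## 6 Conclusion

The measure that writes a convex loss as a mixture of ReLUs determines the memory needed for a uniform linear rate. With polynomial state, the convex losses fall into three classes. Polynomials need one sweep. Other losses of finite index converge linearly and no faster. Losses of infinite index need polynomially many sweeps for the first digit.

**Limitation.** The lower bounds are worst-case and asymptotic in $d$, and they use the weights and shifts allowed in (1). They do not cover solvers that reshuffle before every sweep. Sharpness of the exponent uses linear constraints; with a ridge penalty alone, we place it only in $[p/2,\,1+p/2]$. The logarithmic factors in Algorithm 1 are large, and we make no claim about its practical speed.

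## A Technical proofs

**Lemma 1.** *Fix partitions $\mathcal P_1,\dots,\mathcal P_T$ of $[N]$. Let $\sigma_1,\dots,\sigma_T$ be independent, with $\sigma_s$ uniform among the permutations that preserve each class of $\mathcal P_s$. Let $j_0$ be independent, uniform and public. Put $j_s=\sigma_s(j_{s-1})$, and let $C_s\in\mathcal P_s$ be the class containing $j_{s-1}$.*

*A first player holds the $\sigma_s$ with even $s$, and a second holds the rest. They alternately send $T$ deterministic messages of $S\ge\log_2N$ bits, beginning with the first player. For any $N'>0$, a guess based on $j_0$ and the messages equals $j_T$ with probability at most*

$$\sum_{s=1}^T\Pr(|C_s|<N')+\frac1{N'}+T\sqrt{\frac{2TS}{N'}}.$$

*Proof.* The permanent inequality of [7] states that, for a uniform permutation $\sigma$ of a finite set and functions $\varphi_j\ge0$,

$$\mathbb E\prod_j\varphi_j(\sigma(j))\le\prod_j\big(\mathbb E\,\varphi_j(\sigma(j))^2\big)^{1/2}.$$

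By independence across classes, it also holds for $\sigma_s$. Given another law $\nu$ for $\sigma_s$, let $\varphi_j^2$ be the density of its $j$th marginal $\nu_j$. The variational formula for relative entropy, applied to $\sum_j\log\varphi_j(\sigma(j))$, gives

$$\tfrac12\sum_j\mathrm{KL}(\nu_j\,\|\,\text{uniform})\le\mathrm{KL}(\nu\,\|\,\text{uniform}).\tag{A.1}$$

Let $R_s$ consist of $j_0,\dots,j_{s-1}$ and the first $s$ messages. Each item after $j_0$ is a function of earlier items and one player's input. Hence the two inputs are independent given $R_s$.

Let $\delta_s$ be the expected total variation distance between the law of $j_s$ given $R_s$ and the uniform law on $C_s$. The first message is independent of $\sigma_1$, so $\delta_1=0$.

Let $e(j)$ be the distance between the law of $\sigma_{s+1}(j)$ given $R_s$ and its prior law. By Pinsker's inequality and (A.1),

$$\mathbb E\sum_je(j)^2\le I(\sigma_{s+1};R_s)\le2TS.$$

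Both $j_s$ and message $s+1$ are determined by $R_s$ and the input containing $\sigma_s$. Conditioning on them therefore leaves the law of $\sigma_{s+1}$ unchanged. Using Cauchy–Schwarz in the last step,

$$\delta_{s+1}=\mathbb E\,e(j_s)\le\delta_s+\mathbb E\frac1{|C_s|}\sum_{j\in C_s}e(j)\le\delta_s+\Pr(|C_s|<N')+\sqrt{2TS/N'}.$$

The guess succeeds with probability at most $\delta_T+\mathbb E|C_T|^{-1}$, which gives the bound. $\square$

**Lemma 2.** *Let $T$ be even, $g=\lceil4\ln(100T)\rceil$, and $H=gT$. Suppose that a construction with a random seed assigns an instance to each $i_0\in[N]$ and each sequence of permutations $\pi_1,\dots,\pi_H$ of $[N]$. Put $i_t=\pi_t(i_{t-1})$, and assume the following.*

1. *The function $h$ does not depend on the permutations, and the examples form pairs. Each entry $\pi_t(i)$ is assigned to one fixed pair. A pair depends on no entries other than its own, and these all belong to one layer $t$.*
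2. *For each input, with probability at least $0.9$ the instance has range $M$, and a rule not depending on the permutations recovers $i_H$ from every point that gains one digit.*

*If a solver with $T/2$ sweeps and $S\ge\log_2N$ bits gains one digit in random order on these instances of range $M$, then $N=O(gT^4S)$.*

*Proof.* Publicly assign each example to one of two players by a fair coin. Shuffle each player's examples and place those of the first player first. The resulting order is uniform.

Divide the layers into $T$ stages of $g$ consecutive layers. The second player owns the odd stages and the first owns the even stages. Call an entry *private* if the owner of its stage holds both examples of its pair. This happens with probability $1/4$, independently across layers.

Draw public independent uniform permutations $\rho_1,\dots,\rho_H$ and a public uniform $i_0$. Put $\tau_t=\rho_t\circ\dots\circ\rho_1$, with $\tau_0$ the identity. *Track* $j$ uses the entry with index $\tau_{t-1}(j)$ in layer $t$.

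For a layer $t$ in stage $s$, let $G_t$ be the set of tracks whose first private entry in that stage lies in layer $t$. These sets, together with singletons for the remaining tracks, form a partition $\mathcal P_s$. The owner draws $\sigma_s$ as in Lemma 1, and we define

$$\pi_t(\tau_{t-1}(j))=\begin{cases}\tau_t(\sigma_s(j)),&j\in G_t,\\ \tau_t(j),&j\notin G_t.\end{cases}$$

Thus $\pi_t$ is the fresh uniform permutation $\rho_t$, composed with a permutation that can be drawn before it. So the $\pi_t$ are independent, uniform, and independent of the order. Only private entries differ from those of $\rho_t$, so both players can construct their own examples.

During stage $s$ the path moves from track $j_{s-1}$ to track $\sigma_s(j_{s-1})$. Hence $i_H=\tau_H(j_T)$, where $j_0=i_0$.

The players simulate the solver by passing its state, while the records stay with their examples. The last message is the decoded guess of $j_T$. It is correct with probability at least $0.9\cdot\frac23=0.6$.

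Put $N'=N/(100gT)$. Given the partitions, $j_{s-1}$ is uniform, so

$$\Pr(|C_s|<N')\le(3/4)^g+gN'/N\le1/(50T).$$

Apply Lemma 1 conditionally on all public randomness other than $j_0$, and average. This gives $0.58\le1/N'+T\sqrt{2TS/N'}$, and therefore $N'=O(T^3S)$. $\square$

**Proof of Proposition 1**

*Proof.* Suppose that (2) holds. An interval $I$ of positive mass contains $k$ disjoint closed intervals of length $|I|/(2k)$. The lightest has mass at most $\mu(I)/k$, and its $4k$-fold dilate contains $I$. Hence $k\le C(4k)^{q-1}$ for all $k$, so $q\ge2$.

(i) The measure $\mu$ has no atom. Indeed, an atom at $z$ would, by (2), give a common positive lower bound on the masses of the disjoint intervals $[z+4^{-k},z+3\cdot4^{-k}]$, $k\ge1$. So $L$ is differentiable.

The value $D_z(t)$ is the integral of $|z+t-s|\,d\mu(s)$ between $z$ and $z+t$. Therefore

$$\tfrac12|t|\,\mu\big(I(z+t/4,|t|/4)\big)\le D_z(t)\le|t|\,\mu(I(z,|t|)).$$

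The fivefold dilate of the left interval contains the right one. By (2), $D_z(t)$ is thus comparable to $|t|\mu(I(z,|t|))$, uniformly in $z$ and $t$.

The first inequality in (3) now follows from (2). The second follows from the first, because convexity gives $|tD_z'(t)|\le D_z(2t)$. The symmetry bound follows from $I(z,|t|)\subset I(z+t,2|t|)$.

(ii) There are $z$ and $r$ with $\mu(I(z,\lambda r))>\lambda^{q-1}\mu(I(z,r))$. Otherwise, iterating the reverse inequality would give (2) with $C=\lambda^{q-1}$. Put

$$\psi_0(t)=L(z+t)+L(z-t)-2L(z)=\int(|t|-|s-z|)_+\,d\mu(s).$$

Then

$$\psi_0(2\lambda r)\ge\lambda r\,\mu(I(z,\lambda r))>\lambda^qr\,\mu(I(z,r))\ge\lambda^q\psi_0(r).$$

The function $\psi(t)=\psi_0(2\lambda rt)/\psi_0(2\lambda r)$ is even and convex, with $\psi(0)=0$ and $\psi(1)=1$. This gives (4). $\square$

**Proof of Theorem 1**

*Proof.* (a) Choose $q>p$ and $\delta>0$ with $1+q/2+5\delta\le a$. Apply Theorem 3 repeatedly with $\eta=d^{-\delta}/2$, and with a small constant multiple of $\varepsilon/M$ in place of $\varepsilon$. By (A.5) below, the gap after the first sweep is $M^{O(1)}$. The claim follows by iterating and taking a union bound.

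(b) Apply Theorem 4(ii) with $\max(1,2a-2)<q<p$.

(c) Let $L$ be a polynomial of degree $r$. The polynomial $L_i(t)-L_i(0)-L_i'(0)t$ is bounded by $M$ on $[-1,1]$, so its coefficients are $O(M)$. Hence $f-f(0)$ has $O(d^r)$ coefficients of size $M^{O(1)}$. One sweep accumulates them in fixed-point arithmetic, modulo a large enough power of two. This determines $f-f(0)$ within $\varepsilon/2$ on the ball of radius $M$, which suffices.

Now suppose that $L$ is not a polynomial. Let $L'$ be its right derivative, and fix an integer $r>2a+3$. Consider

$$\kappa=\sum_{Y\subset[r]}(-1)^{|Y|}L'(z+s|Y|).$$

If, for every $s$, this vanished for almost every $z$, then the $r$th distributional derivative of $L'$ would be zero. Also, $L'$ is monotone and hence differentiable almost everywhere. We can therefore fix $s$ and $z$ such that $\kappa\ne0$ and $L'$ is differentiable at $z,z+s,\dots,z+rs$. Put $e_Y=\operatorname{sign}(\kappa)(-1)^{|Y|}$.

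Let $k=\lfloor\sqrt d/r\rfloor$. The nodes are the $N=k^r$ tuples $i=(i(1),\dots,i(r))\in[k]^r$. Let $v_i\in\{0,1\}^{r\times k}$ have its ones at the positions $(l,i(l))$.

Take an even $T\le\sqrt d$, a start node $i_0$, and permutations $\pi_1,\dots,\pi_T$, with $i_t=\pi_t(i_{t-1})$. Let $h$ be the indicator of the box $\beta_1,\dots,\beta_T\in[0,1]^{r\times k}$. With the constant $\beta_0=v_{i_0}$, define

$$f(\beta)=\sum_{t=1}^TW^{-t}\sum_i\sum_{Y\subset[r]}L\Big(z+s\sum_{l\in Y}\beta_{t-1}(l,i(l))+\delta e_Y\langle\mathbf 1-2v_{\pi_t(i)},\beta_t\rangle\Big).$$

Here $\delta=c_1/(Nd)$ and $W=N/(c_1\delta)$, for a small constant $c_1$. The range is $d^{O(1)}$.

We compute a subgradient at the point $\beta^\natural$ with $\beta^\natural_t=v_{i_t}$. First omit the $\delta$ term inside $L'$, which changes each value by $O(\delta d)$. Then $\sum_Ye_YL'(\cdot)$ equals $|\kappa|$ for $i=i_{t-1}$. For any other $i$, some $l$ has $\beta^\natural_{t-1}(l,i(l))=0$, and the terms for $Y$ and $Y\cup\{l\}$ cancel in pairs.

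Including the contribution of layer $t+1$, block $t$ of the subgradient is, coordinatewise,

$$W^{-t}\delta\big(|\kappa|(\mathbf 1-2v_{i_t})+O(N\delta d)\big)+O(W^{-t-1}N)=W^{-t}\delta\big(|\kappa|(\mathbf 1-2v_{i_t})+O(c_1)\big).$$

For small $c_1$, convexity gives, throughout the box,

$$f(\beta)-f(\beta^\natural)\ge\tfrac12|\kappa|\delta\sum_tW^{-t}\|\beta_t-v_{i_t}\|_1.$$

So there is a constant $C'\ge1$ such that accuracy $d^{-C'T}$ reveals $i_T$ by rounding $\beta_T$.

Present the even layers first and the odd layers second. A solver with $T/2$ sweeps then gives a protocol for Lemma 1, with one-class partitions and $N'=N$. Its success probability is at most $1/N+T\sqrt{2Td^a/N}$. This tends to zero because $N=\Theta(d^{r/2})$.

Take $T=2\lfloor\log(1/\varepsilon)/(2C'\log d)\rfloor\le\sqrt d$. More than $T/2$ sweeps are needed, which is also true when $T=0$. $\square$

**Proof of Theorem 2**

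*Proof.* **Size.** There are $O(\ell)$ levels. Since $r_{iu}\ge\min(1,u/M)$, we have $\|z_{iu}\|\le2^{O(\ell)}$. Each insertion multiplies $\det G$ by at least $5/4$, and the eigenvalues of $G$ stay between $2^{-O(\ell)}$ and $2^{O(\ell)}$. A frame therefore holds at most $m$ vectors. The number of kept terms is $O(\ell^2Km)$, which is the stated bound.

**One filter.** Fix a filter and condition on its input. Let $\Psi$ be the unweighted sum of its input terms, and let $\mathcal R$ be the set it releases.

If fewer than half of the frames at some level cover a term, the term passes all its tests with probability at most $2^{-C\ell}$. Frames only grow. We may thus assume that, at the end, every released term is covered by at least $K/2$ frames at every level.

Condition also on the tests. The coins in step 3 give independent signs $\sigma_i$ for $i\in\mathcal R$, with $+1$ meaning that the term is forwarded. We claim that, with probability $1-2^{-C_1\ell}$ for any desired constant $C_1$,

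$$\Big|\sum_{i\in\mathcal R}\sigma_iD_i(x_i^\top\Delta)\Big|\le O(\ell\theta)\Psi(\Delta)+nu_0\qquad\text{for all }\|\Delta\|\le M.\tag{A.2}$$

On this ball $D_i\le AM^{2q+1}$, so

$$D_i=\min(D_i,u_0)+\sum_uu\,\chi_{iu},\qquad\chi_{iu}=\min\big(1,(D_i/u-1)_+\big).$$

Fix a level $u$ and a power of two $J$ with $1\le J\le2^{O(\ell)}$. Let $\mathcal B=\{\Delta:\|\Delta\|\le M,\ \Psi(\Delta)\le Ju\}$. It suffices to prove

$$\sup_{\Delta\in\mathcal B}\Big|\sum_{i\in\mathcal R}\sigma_i\chi_{iu}\Big|=O(\theta J).\tag{A.3}$$

Indeed, levels $u\ge\Psi(\Delta)$ contribute nothing. At every other level, choose $J$ with $\Psi(\Delta)\le Ju<2\Psi(\Delta)$, and sum over the levels to get (A.2).

Write $z_i=z_{iu}$ and $y_i=z_i^\top\Delta$. By (3) and the definition of $r_{iu}$,

$$D_i(x_i^\top\Delta)\ge(u/A)\min(1,|y_i|^q).\tag{A.4}$$

As a function of $y_i$, $\chi_{iu}$ vanishes on $[-1,1]$ and is $2A$-Lipschitz. The latter holds because $|D_i'(t)|\le2Au/r_{iu}$ wherever $u<D_i(t)<2u$. For $\Delta\in\mathcal B$, at most $J$ of the $\chi_{iu}$ are nonzero.

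**Good frames.** Fix $\Delta\in\mathcal B$. Call a frame *good* if its members satisfy $\sum_l\min(1,|y_l|^q)\le4AJ/K$. The frames hold disjoint sets of terms, so by (A.4) at most $K/4$ are not good. Each released term is thus covered by at least $K/4$ good frames. Greedy selection gives $O(\ell)$ good frames that together cover $\mathcal R$.

Suppose that a good frame covers $z_i$, and put $c_i=(z_i^\top G^{-1}z_l)_l$. Then

$$\|c_i\|^2+(\theta/M)^2\|G^{-1}z_i\|^2=z_i^\top G^{-1}z_i\le1.$$

Expanding $y_i=z_i^\top G^{-1}G\Delta$ gives $|y_i-c_i^\top y|\le\theta$, where $y=(y_l)_l$ lists the values in the frame.

Split $y=y'+y''$, where $y'$ holds the entries of absolute value greater than $1$. There are at most $4AJ/K$ such entries. By Hölder's inequality,

$$\|y''\|^2\le m^{1-2/q}(4AJ/K)^{2/q}\le(4AJ/K_0)^{2/q}=:\rho^2.$$

If $\rho\le1/2$, then $y'=0$ and $|y_i|\le1/2+\theta<1$. In that case the sum in (A.3) is zero. So assume $\rho>1/2$. Then $J=\Omega(K_0)$ and $\rho^2=O(J/K_0)$.

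**A short description of $\Delta$.** For each selected frame, record its index and the nonzero entries of $y'$, rounded with total Euclidean error at most $\theta$. Each entry takes $O(\ell)$ bits.

To describe $y''$, start from $v=0$. While some released term covered by the frame has $|c_i^\top(y''-v)|>\theta$, add $\pm\theta c_i$ to $v$ with the matching sign. Each step decreases $\|y''-v\|^2$ by at least $\theta^2$. Record the at most $\rho^2/\theta^2$ indices and signs.

The whole description has length

$$O\big(\ell^2(1+J/K+\rho^2/\theta^2)\big)=O(\ell^2\theta^{-2}J/K_0)=O(\theta^2J),$$

and it determines every $y_i$ with $i\in\mathcal R$ within $3\theta$. For two points of $\mathcal B$ with the same description, the sums in (A.3) therefore differ by at most $2J\cdot2A\cdot6\theta$.

Choose one point of $\mathcal B$ for each description, independently of the signs. At such a point $\sum_i\chi_{iu}^2\le J$. By Hoeffding's inequality, the signed sum exceeds $C_2\theta J$ in absolute value with probability at most $2\exp(-C_2^2\theta^2J/2)$. Since $\theta^2J=\Omega(\ell^2)$, a union bound with large $C_2$ proves (A.3) for all $u$ and $J$.

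**All filters.** Let $\Phi_e$ be the weighted sum of the terms kept before filter $e$, plus $2^e$ times the sum of the terms forwarded to filter $e$. Then $\Phi_0=\Phi$, and (A.2) gives

$$|\Phi_{e+1}-\Phi_e|\le O(\ell\theta)\Phi_e+2^enu_0.$$

Our choices of $\theta$ and $u_0$ yield $|\Phi_E-\Phi|\le\eta\Phi+\varepsilon$. Except with probability $n2^{-E}\le\varepsilon/2$, no term is forwarded from the last filter. Then $\Phi_E$ is the output. $\square$

**Proof of Theorem 3**

*Proof.* The conclusions of Proposition 1(i) hold for every $L_i$ with the same $A$. Together with the range bound, they give $|L_i'(z)-L_i'(0)|\le M^{O(1)}$ for $|z|\le4M^2$. So Theorem 2 applies to the $D_i$, with a fixed power of $M$ in place of $M$. Also, $\|\nabla f\|\le M^{O(1)}$ on the ball of radius $M$.

**Storage.** Accumulate $g$ in fixed-point arithmetic modulo $2^{O(\ell)}$. Overflow of partial sums is harmless, because the total is bounded.

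Store $x_i$ and $z_{iu}$ for each kept term with $O(\ell)$ bits per coordinate. Since $G\succeq(\theta/M)^2I$, this precision suffices for the tests.

Tabulate $D_i$ at $0$ and at the points $\pm t_0(1+\eta)^j$ up to $3M^2$, where $t_0=2^{-O(\ell)}$. By convexity and (3),

$$D_i((1+\eta)t)-D_i(t)\le\eta D_i(2t)=O(\eta)D_i(t).$$

So linear interpolation has relative error $O(\eta)$, apart from a negligible additive error near $0$. Round the table to $O(\ell)$ bits per value and take the convex envelope, which adds only the rounding error.

Each kept term uses $O((d+1/\eta)\ell)$ bits, which gives the stated total. After rescaling, for $\|\Delta\|\le2M$,

$$\Phi(\Delta)-O(\varepsilon)\le\widehat\Phi(\Delta)\le(1+O(\eta))\Phi(\Delta)+O(\varepsilon).$$

**Contraction.** Let $B(b,b')=f(b)-f(b')-\nabla f(b')^\top(b-b')$, so that $\Phi(b-\bar\beta)=B(b,\bar\beta)$. Comparing $\beta^+$ with $\beta^*$ in (5) gives

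$$F(\beta^+)-F^*\le O(\eta)B(\beta^*,\bar\beta)+O(\varepsilon).\tag{A.5}$$

By the symmetry bound in Proposition 1(i),

$$B(\beta^*,\bar\beta)\le A\,B(\bar\beta,\beta^*)\le A\,B(\beta,\beta^*)+O(\varepsilon).$$

Since $-\nabla f(\beta^*)\in\partial h(\beta^*)$, we have $B(\beta,\beta^*)\le F(\beta)-F^*$. Dividing $\eta$ and $\varepsilon$ by constants proves the inequality.

**Operations.** Bisection finds each $1/r_{iu}$ to the required precision in $O(\ell)$ evaluations. For each frame, cache $\Pi G^{-1/2}$, where $\Pi$ is a normalized Gaussian matrix with $O(\ell)$ rows that is redrawn after every insertion. Let a test pass when $\|\Pi G^{-1/2}z\|^2\le1/2$. This costs $O(\ell)$ operations per nonzero entry of $z$.

Up to its next insertion, a frame receives the same queries that it would receive if all its tests passed. Those queries do not depend on its current $\Pi$. Gaussian concentration and a union bound show that all tests are valid with the required probability. Each term undergoes $O(\ell^3)$ tests, and there are $\mathrm{poly}(d,\ell,1/\eta)$ insertions. $\square$

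**Proof of Theorem 4**

*Proof.* In both cases $\gamma<1/3$. Put $T=2\lceil d^\gamma\rceil$, take $g$ and $H=d^{\gamma+o(1)}$ from Lemma 2, and set

$$w=100H,\qquad d_0=\lfloor d/(H+1)\rfloor,\qquad\omega=C_q\sqrt{(\log d)/d_0},$$

where $C_q$ is a large constant. If the solver exists, every construction satisfying Lemma 2 has

$$N\le d^{a+4\gamma+o(1)}.\tag{A.6}$$

Each term $\psi(x^\top\beta)$ below is one pair of examples, up to an additive constant. Both examples have second difference $\psi(1)=1$, and $f$ is minimized at $0$. Rescaling the coordinates by polynomial factors turns the quadratic part of $h$, with its linear term, into a ridge penalty. Unused coordinates appear only in that penalty. We will have $F(0)=0$, so gaining one digit means $F(\widehat\beta)\le0.9F^*$.

**Part (i).** Take $\psi$ from Proposition 1(ii) with $\lambda=1/(8w\omega)$. Put $N=\lfloor\lambda^q\rfloor=d^{q(1-3\gamma)/2-o(1)}$. Random signs give unit vectors $v_1,\dots,v_N\in\mathbb R^{d_0}$ with $|v_i^\top v_j|\le\omega$ for $i\ne j$. For $\beta=(\beta_0,\dots,\beta_H)$ define

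$$\|\beta\|_*^2=\frac1{2H}\sum_{t<H}\|\beta_t\|^2+\frac12\|\beta_H\|^2,$$

$$F(\beta)=\sum_{t=1}^H\sum_{i=1}^N\psi\big(2w(v_i^\top\beta_{t-1}-v_{\pi_t(i)}^\top\beta_t)\big)+w\big(\|\beta\|_*^2-2v_{i_0}^\top\beta_0\big).$$

Let $\beta^\natural_t=v_{i_t}$. At this point the terms on the path vanish. Every other argument of $\psi$ has absolute value at most $4w\omega=1/(2\lambda)$, because $\pi_t$ is injective. By (4),

$$F^*\le HN\lambda^{-q}-w\le-99H.$$

For arbitrary $\beta$, put $y_t=v_{i_t}^\top\beta_t$ and $V=\sum_t|y_t-y_{t-1}|$. The terms on the path sum to at least $2wV-H$. The inner product $\langle\beta,\beta^\natural\rangle_*$ is a convex combination of the $y_t$, so it is at least $y_0-V$. Therefore

$$F(\beta)\ge w\|\beta-\beta^\natural\|_*^2-w-H.$$

This bounds the minimizer, so the range is $d^{O(1)}$. It also shows that $F(\widehat\beta)\le-89.1H$ implies $\|\widehat\beta_H-v_{i_H}\|^2\le0.238<1/4$. Distinct $v_i$ are at distance at least $1$, so $\widehat\beta$ determines $i_H$. Now (A.6) contradicts $\gamma<(q-2a)/(3q+8)$.

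**Part (ii): the code.** Let $n_0=2\lceil\log_2d\rceil$. By the Gilbert–Varshamov bound, there is a binary linear code $\mathcal C_0$ of length $n_0$, dimension $n_0/2$, and distance at least $n_0/10$. It has at most $2d$ words.

Its $r$th tensor power $\mathcal C$ consists of the arrays on $[n_0]^r$ whose axis-parallel lines all lie in $\mathcal C_0$. It has length $n_1=n_0^r$ and a set of $n_1/2^r$ information positions, whose values can be chosen freely. Set

$$b=\lceil(1+q/2)\log_2d\rceil,\qquad R=b\cdot10^{\log d/\log n_0}=d^{o(1)},\qquad\nu=\frac1{5wR},\qquad\lambda=\frac1{4wR\omega}.$$

Choose the largest $r$ with $\omega\sqrt{2n_1}\le\nu$. Then $n_1=d^{1-3\gamma-o(1)}$, $2^r=d^{o(1)}$, and $b\,10^r\le R$. Take $\psi$ from Proposition 1(ii) for this $\lambda$.

A node is a pair $(j,k)$, consisting of one of $n_2=\lfloor\lambda^q\rfloor$ *buckets* $j$ and one of $\lfloor n_1/(2^rb)\rfloor$ *slots* $k$. Thus

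$$N=d^{(1-3\gamma)(1+q/2)-o(1)}.$$

Give the nodes distinct $b$-bit labels, and write $i[l]$ for bit $l$ of node $i$. Reserve an information position $\langle k,l\rangle$ for each slot $k$ and each $l\le b$. Let $c^{tj}\in\mathcal C$ have bit $\pi_t(j,k)[l]$ at position $\langle k,l\rangle$, and zeros at the unused information positions.

**The instance.** The variables are $\beta=(\alpha,\beta_1,\dots,\beta_H)$, with $\alpha\in\mathbb R$ and $\beta_t\in\mathbb R^{d_0}$. The seed is a $d_0\times(N+2n_1n_2)$ matrix $Q$ with independent centered Gaussian entries of variance $1/d_0$.

Name the coordinates of $Q^\top\beta_t$ as follows:

- $u_t(i)$, for each node $i$;
- $y_t(j,x,e)$, for each bucket $j$, code position $x$, and bit $e$.

Also put $u_0(i)=\alpha\,\mathbf 1\{i=i_0\}$. All of these are linear functions of $\beta$. Impose the constraints

$$y_t(j,x,1-c_x)\le\frac{10}{n_0}\sum_{x'\in\Lambda}y_t(j,x',1-c_{x'})+11\nu,\tag{A.7}$$

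$$u_t(i')\ge u_{t-1}(j,k)-\sum_{l=1}^by_t\big(j,\langle k,l\rangle,1-i'[l]\big)-(b+2)\nu,\tag{A.8}$$

$$u_H(i)+u_H(i')\le1+2\nu\qquad(i\ne i').\tag{A.9}$$

Constraint (A.7) ranges over all $t$ and $j$, all axis-parallel lines $\Lambda$, all $x\in\Lambda$, and all $c\in\mathcal C_0$ indexed by $\Lambda$. Constraint (A.8) ranges over all $t$ and all nodes $(j,k)$ and $i'$. There are $d^{O(1)}$ constraints. They do not depend on the permutations, and the origin satisfies them.

On this polyhedron the objective is

$$F(\beta)=\sum_{t,j}\psi(wR\,a_{tj})+\frac{\|\beta\|^2}{5n_1}-w\alpha,\qquad a_{tj}=\frac1{n_1}\sum_xy_t(j,x,1-c^{tj}_x).$$

The pair $(t,j)$ depends only on the entries $\pi_t(j,\cdot)$, as Lemma 2 requires.

**A good feasible point.** Write $j_t$ for the bucket of $i_t$. Let $\xi_t$ be the $0/1$ vector with ones exactly at $u(i_t)$ and at $y(j_{t-1},x,c_x^{t,j_{t-1}})$ for all $x$. Then $\|\xi_t\|^2=n_1+1$.

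Suppose first that $\alpha=1$ and that each $Q^\top\beta_t$ were exactly $\xi_t$. Then every $a_{tj}$ would vanish, and (A.7)–(A.9) would hold without their $\nu$ terms. For (A.7), a left side equal to $1$ means that two words of $\mathcal C_0$ differ, so they differ in at least $n_0/10$ places. For (A.8), the right side is positive only if $(j,k)=i_{t-1}$ and $i'=i_t$, and then both sides equal $1$.

Now take $\beta^\natural=(1,Q\xi_1,\dots,Q\xi_H)$. The Johnson–Lindenstrauss lemma [15] states that, for any $d^{O(1)}$ fixed pairs $(\zeta,\xi)$ and large enough $C_q$, with probability at least $0.9$ all of them satisfy

$$|(Q\zeta)^\top Q\xi-\zeta^\top\xi|\le\omega\|\zeta\|\|\xi\|.$$

Apply it to all pairs formed from the coordinate vectors, the $\xi_t$, and the coefficient vectors of the $a_{tj}$. These last vectors have norm $n_1^{-1/2}$.

Each coordinate of $Q^\top\beta^\natural_t$ is then within $\nu$ of $\xi_t$, so $\beta^\natural$ is feasible. Also $wR|a_{tj}|\le2wR\omega=1/(2\lambda)$ and $\|\beta^\natural\|^2\le5Hn_1$. By (4),

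$$F^*\le Hn_2\lambda^{-q}+H-w\le-98H.$$

On the same event the feature vectors have polynomial norm. Since $F^*\le0$ forces $\|\beta^*\|\le5n_1w$, the range is $d^{O(1)}$.

**Decoding.** Let $\beta$ be any feasible point. Fix $t$, put $j=j_{t-1}$, and let $e(x)=y_t(j,x,1-c^{tj}_x)$. By (A.7), $e$ is at most ten times its average along any axis, plus $11\nu$. Applying this to the $r$ axes in turn gives

$$e(x)\le10^r(a_{tj}+2\nu)\qquad\text{for every }x.$$

Substituting into (A.8), with $(j,k)=i_{t-1}$ and $i'=i_t$, yields

$$u_t(i_t)\ge u_{t-1}(i_{t-1})-R\big(|a_{t,j_{t-1}}|+5\nu\big).$$

Sum over $t$, and use $\psi(s)\ge(|s|-1)_+$ and $5wR\nu=1$:

$$F(\beta)\ge wR\sum_t|a_{t,j_{t-1}}|-H-w\alpha\ge-w\,u_H(i_H)-2H.$$

A point that gains one digit has $F\le-88.2H$, and hence $u_H(i_H)\ge0.862$. By (A.9), $i_H$ is then the unique maximizer of $u_H$. So Lemma 2 applies, and (A.6) gives $(1-3\gamma)(1+q/2)\le a+4\gamma$. This contradicts $\gamma<(q+2-2a)/(3q+14)$. $\square$
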